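# A converse inequality for empirical measures with a given average

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

L. Le Cam [1] extended Dudley's central limit theorem for empirical measures [2] to independent observations with different distributions $p_{1,n},\dots,p_{n,n}$. His entropy assumption involves only the average of these distributions. His other assumption, on the number $M_n$ of patterns cut on a double sample, involves the individual $p_{j,n}$. One may therefore ask whether the conclusion depends on anything but the average.

Suppose that the average is a fixed measure $p$. One can split $p$ in many ways, for instance into $n$ small strata with one observation in each. Can a good splitting produce a central limit theorem, or a rate of convergence, which an ordinary sample from $p$ does not have?

We answer this for a fixed countable class of functions with integrable envelope. Let $X_n$ be the empirical process of any array of independent observations whose rows have average $p$. Let $X_n^\circ$ be that of an ordinary sample, and let $\|\cdot\|$ be the supremum over the class. The inequality $E\|X_n\|\le CE\|X_n^\circ\|$ is classical. It goes back to Hoeffding [3] for one set and to Le Cam's Poissonization [4] in general. Our results go the other way.

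First, with an absolute constant and no entropy assumption,
$$E\|X_n^\circ\|\le C\sum_{2^k\le n}E\|X_{2^k}\|. \tag{1}$$
Thus no splitting improves a rate $n^{-\gamma}$, $\gamma<1/2$, for the uniform error of the empirical measure. At $\gamma=1/2$ the gain is at most a factor $\log n$, and this gain occurs.

Second, if the class is pregaussian, then one array admits Le Cam's finite dimensional approximations if and only if all do. This happens exactly when the class is a Donsker class. For a bounded class, the Gaussian approximation considered in [1] holds for an array if and only if it holds for an ordinary sample.

Third, for classes of sets and $\beta>0$, the validity of $E\log M_n=O(n^\beta)$, or of $E\log M_n=o(n^\beta)$, does not depend on the array. For a pregaussian class of sets, the condition $n^{-1/2}\log M_n\to0$ in probability, which [1] suggested as sufficient, is necessary and sufficient for every array with average $p$.

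The closest earlier results known to us are the following. Araujo, Giné, Mandrekar and Zinn [5] showed that the accompanying laws theorem, which passes from the sums of an array to their Poissonized versions, is valid in a Banach space exactly when the space has finite cotype. It therefore fails for supremum norms. What makes a converse possible here is that all rows have the same average, so that short rows give information about long ones. Boedihardjo [6] bounded the expected Wasserstein distance of an empirical measure by a dyadic sum of quantization errors. Up to the constant, his bound for the distance of order one follows from (1) for Lipschitz functions. For a general class there is no metric to transport along, and deterministic points can do far better than random ones. For identically distributed observations, the criterion at the speed $\sqrt n$ for sets is due to Giné and Zinn [7] and Talagrand [8].

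Section 2 contains the definitions and the chaining results to be used. Section 3 shows that any one array controls the random entropy of an ordinary sample. Section 4 proves (1) and Section 5 gives the limit theorem. Section 6 contains examples.

## 2. Notations and main definitions

Throughout, $(\mathcal X,\mathcal A,p)$ is a probability space and $\mathcal F$ is a countable class of measurable real functions such that $\int\sup_f|f-pf|\,dp<\infty$. Sets are identified with their indicators.

An *array* is a family of probability measures $p_{j,n}$, $1\le j\le n$, such that
$$\frac1n\sum_jp_{j,n}=p\quad\text{for every }n.$$
No other relation between the rows is assumed. Let $\zeta_{j,n},\eta_{j,n}$, $j\le n$, be independent, both with distribution $p_{j,n}$. Put
$$Z_n(f)=\sum_j[f(\zeta_{j,n})-p_{j,n}f],\qquad X_n=Z_n/\sqrt n,\qquad a(n)=E\|X_n\|,$$
$$U_{j,n}(f)=f(\zeta_{j,n})-f(\eta_{j,n}),\qquad U_n=(U_{j,n})_{j\le n}.$$
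A superscript $\circ$ refers to the array $p_{j,n}=p$. For a class of sets, $M_n$ is the number of distinct patterns $(U_{j,n}(A))_{j\le n}$, $A\in\mathcal F$. The number of traces of the class on an ordinary sample of size $n$ is called $J_n$.

The letters $m,m',m_0$ always denote powers of two, including 1. The letter $C$ denotes absolute constants.

**DEFINITION.** *The sequence $X_n$ admits finite dimensional approximations if for every $\varepsilon>0$ there are an integer $r$ and maps $\tau_n:\mathcal F\to\mathcal F$, each with at most $r$ values, such that $\limsup_nE\|X_n-X_n\circ\tau_n\|\le\varepsilon$.*

Le Cam states this in probability. For uniformly bounded classes the two forms agree, by symmetrization and Hoffmann-Jørgensen's inequality [11].

We may subtract $pf$ from each $f$ and adjoin the function 0. Inequalities will be proved for finite subclasses $T\ni0$, and they extend to $\mathcal F$ by monotone convergence. Let $\mathbb V$ be the space of real functions on $T$ which vanish at 0, with the maximum norm. We identify $x\in\mathcal X$ with the vector $(f(x))_{f\in T}$. Then $p$ is a centered distribution on $\mathbb V$.

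For a pseudo-distance $d$ on $T$ and $\alpha=1,2$, let
$$\gamma_\alpha(d)=\min\max_{f\in T}\sum_{k\ge0}2^{k/\alpha}\operatorname{diam}A_k(f).$$
The minimum is over increasing sequences of partitions of $T$, the first trivial and the $k$-th with at most $2^{2^k}$ cells. Here $A_k(f)$ is the cell containing $f$. One may assume that the partitions are eventually discrete.

Let $\sigma_i$ be random signs, $\epsilon_i$ standard exponential variables and $g_i$ standard normal variables, all independent. For a finite family $u=(u_i)$ in $\mathbb V$, put
$$d_u(f,g)=\max_i|u_i(f)-u_i(g)|,\qquad \Delta_u(f,g)=\Big(\sum_i|u_i(f)-u_i(g)|^2\Big)^{1/2},$$
$$b(u)=E\Big\|\sum\sigma_iu_i\Big\|,\qquad e(u)=E\Big\|\sum\sigma_i\epsilon_iu_i\Big\|,\qquad\lambda(u)=\gamma_1(d_u).$$
These three numbers increase when the family is enlarged. The first two are subadditive for unions of families. The usual comparisons [11] give $b(u)\le e(u)$ and $b(u)\le CE\|\sum g_iu_i\|\le Ce(u)$.

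We use three theorems of Talagrand. All are proved in [9], and the second comes from [10].

**(T1)** A centered Gaussian process $G$ on $T$, with $G(0)=0$ and $L_2$ distance $d$, satisfies $\gamma_2(d)\le CE\|G\|$.

**(T2)** $\gamma_2(\Delta_u)+\lambda(u)\le Ce(u)$.

**(T3)** Suppose that $V(0)=0$ and that, for all $f,g\in T$ and $x>0$,
$$\Pr\{|V(f)-V(g)|>x\}\le2\exp\{-\min(x^2/d_2^2(f,g),\,x/d_1(f,g))\}.$$
Then $E\|V\|\le C[\gamma_2(d_2)+\gamma_1(d_1)]$.

Some elementary properties of $\gamma_1$ will also be needed. Intersecting two sequences of partitions and shifting the index by one gives $\gamma_1(d+d')\le3\gamma_1(d)+3\gamma_1(d')$. Hence, for finite sums,
$$\gamma_1\Big(\sum_{i\ge1}d_i\Big)\le\sum_{i\ge1}3^i\gamma_1(d_i). \tag{2}$$
If $\tau:T\to T$ fixes 0, taking inverse images of partitions gives $\lambda(u\circ\tau)\le\lambda(u)$. Therefore
$$\lambda(u-u\circ\tau)\le6\lambda(u). \tag{3}$$
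Finally, suppose that $f\mapsto(u_i(f))_i$ takes $r$ values. Then
$$\lambda(u)\le C\log(2r)\max_i\|u_i\|,\qquad\text{and}\quad\log r\le2\lambda(u)\ \text{ if the }u_i(f)\text{ are integers}. \tag{4}$$
For the first bound, keep the trivial partition until $r$ cells are allowed. For the second, note that a partition with fewer than $r$ cells has a cell of diameter at least one.

Let $u^{(q)}$ be obtained from $u$ by keeping each member independently with probability $q$.

**LEMMA 1.** *For every finite family $u$ and every $q\in(0,1]$,*

(i) $Ee(u^{(q)})\le C\sqrt q\,e(u)+C\lambda(u)$,

(ii) $e(u)\le C\log(3/q)\,b(u)+CE\lambda(u^{(q)})$.

*Proof.* Let $\delta$ be a Bernoulli variable with mean $q$. For $|s|\le1/2$,
$$E\exp(s\delta\sigma\epsilon)=1+qs^2/(1-s^2)\le\exp(2qs^2).$$
Thus (T3) applies to $\sum\delta_i\sigma_i\epsilon_iu_i$ with $d_2=C\sqrt q\,\Delta_u$ and $d_1=Cd_u$. With (T2) this gives (i).

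Put $K=\log(1/q)$ and write $\epsilon=\min(\epsilon,K)+(\epsilon-K)^+$. The last term is distributed as $\delta\epsilon$. By the contraction principle,
$$e(u)\le Kb(u)+Ee(u^{(q)}).$$
Take first a value of $q$ for which the coefficient $C\sqrt q$ in (i) is at most $1/2$. This gives $e(u)\le C[b(u)+\lambda(u)]$ for every family. Apply this to $u^{(q)}$ in the last display, and use $b(u^{(q)})\le b(u)$. ∎

## 3. A layering argument

For an integrable distribution $\nu$ on $\mathbb V$, let $\Pi_t\nu$ be a sample from $\nu$ whose size is Poisson with mean $t$. Put
$$H_\nu(t)=E\lambda(\Pi_t\nu),\qquad D_\nu(t)=Ee(\Pi_t\nu).$$
Both functions increase with $t$, and $D_\nu$ is subadditive. By (T2),
$$H_\nu(t)\le CD_\nu(t)\le Ct\int\|x\|\,d\nu.$$

Let $u=(u_1,\dots,u_n)$ be a row of independent vectors whose average distribution is $\nu$. Take independent copies $u^1,u^2,\dots$ of the row and independent Poisson variables $N_1,\dots,N_n$ with mean $s$. Up to order, the family $\{u_j^k;\ k\le N_j\}$ is distributed as $\Pi_{sn}\nu$. Its $k$-th *layer* $\{u^k_j;\ N_j\ge k\}$ is distributed as $u^{(q_k)}$, where
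$$q_k=\Pr\{N_1\ge k\}\le s^k/k!.$$

Taking $s=-\log(1-q)$ and looking at the first layer, one sees that $u^{(q)}$ can be realized as a subfamily of $\Pi_{2qn}\nu$ when $q\le1/2$. This is the Poissonization of [4]. A full row is the union of two families distributed as $u^{(1/2)}$. Hence, for $q\le1/2$,
$$\begin{aligned}&E\lambda(u^{(q)})\le H_\nu(2qn),&&Ee(u^{(q)})\le D_\nu(2qn),\\&E\lambda(u)\le6H_\nu(n),&&Ee(u)\le2D_\nu(n).\end{aligned} \tag{5}$$

To go in the opposite direction one must control the higher layers. We compare them with smaller samples, as in the multiplier inequality of Pisier and Fernique (see [7]).

**LEMMA 2.** *For any such row,*
$$D_\nu(n)\le CEb(u)+C\sum_{i\ge0}H_\nu(2^{-i}n).$$

*Proof.* Fix a negative power of two $s$ such that the coefficient $C\sqrt s$ in Lemma 1(i) is at most $1/4$. Write $D_k=D_\nu(s^kn)$, $H_k=H_\nu(s^kn)$ and $\Sigma=\sum_{k\ge2}D_k$. This sum is finite.

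A thinned Poisson sample is a Poisson sample, so Lemma 1(i) gives $D_{k+1}\le D_k/4+CH_k$. Summing over $k\ge1$,
$$\Sigma\le D_1/3+C\sum_{k\ge1}H_k.$$
Now split $\Pi_{sn}\nu$ into layers. Since $2q_k\le s^k$ for $k\ge2$, (5) gives $D_1\le Ee(u)+\Sigma$. Therefore
$$D_1\le\tfrac32Ee(u)+C\sum_{k\ge1}H_k.$$
By Lemma 1(ii) with $q=1$ and (5), $Ee(u)\le CEb(u)+CH_0$. Finally $D_0\le D_1/s$ by subadditivity. ∎

Return to the array. Write $H=H_p$ and $\ell(n)=E\lambda(U_n)$. For $\mathcal F$ itself, these symbols mean the suprema over finite subclasses. They are finite because the envelope is integrable.

Let $\nu_n$ be the average distribution of the $U_{j,n}$. It is the distribution of a difference of two vectors, each with distribution $p$. Hence
$$H_{\nu_n}\le6H,\qquad\ell(n)\le36H(n). \tag{6}$$
Since the $U_{j,n}$ are symmetric, one also has $E\|Z_n\|\le Eb(U_n)\le2E\|Z_n\|$.

**PROPOSITION 1.** *Let $0<\beta\le1$ and put $\Phi(t)=\sup_{0<s\le t}s^{-\beta}H(s)$. There is a constant $C_\beta$, depending only on $\beta$, such that for every array and every $t\ge1$,*

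(i) $\Phi(t)\le C_\beta\max_{m\le t}m^{-\beta}\ell(m)$,

(ii) $\Phi(t)\le C_\beta\max_{m\le t}m^{-\beta}E\|Z_m\|$.

*Proof.* Note that $\Phi(t)$ is finite, since $H(s)\le Cs\int\|x\|dp$. Choose $L\ge2$ such that $19(2/L)^\beta\le1/2$. Let $q_k$ be the tail probabilities of the Poisson distribution with mean $L$. Choose $K$ such that $q_{K+1}\le1/2$ and
$$9\sum_{i\ge1}3^i(2q_{K+i})^\beta\le1.$$
This is possible because $q_k\le L^k/k!$.

Build $\Pi_{Lm}p$ from independent copies $\zeta^1,\zeta^2,\dots$ of the $m$-th row, and let $\zeta^0$ be one more copy. For $k\le K$ write
$$\zeta^k_j=\zeta^0_j+(\zeta^k_j-\zeta^0_j).$$
Each family $\zeta^k-\zeta^0$ is distributed as $U_m$. The pseudo-distance attached to the Poisson sample is at most
$$d_{\zeta^0}+\sum_{k\le K}d_{\zeta^k-\zeta^0}+\sum_{k>K}d_{\text{layer }k}.$$
By (2) and (5),
$$H(Lm)\le18H(m)+3^{K+3}\ell(m)+9\sum_{i\ge1}3^iH(2q_{K+i}m). \tag{7}$$
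The point is that the coefficient 18 does not depend on $L$.

If $L\le s\le t$, take $m$ with $s/L\le m<2s/L$. Then $m\le s$, and (7) gives
$$H(s)\le19m^\beta\Phi(t)+3^{K+3}\ell(m)\le\tfrac12s^\beta\Phi(t)+3^{K+3}s^\beta m^{-\beta}\ell(m).$$
If $s<L$, use the fact that the first row is $p$ itself, which is centered. Thus $\int\|x\|dp\le E\|U_{1,1}\|\le\ell(1)$, and $s^{-\beta}H(s)\le CL\,\ell(1)$. Taking the supremum over $s$ proves (i).

By (T2), Lemma 1(ii), (5) and (6), for $q\le1/2$ one has
$$\ell(m)\le C\log(3/q)E\|Z_m\|+CH(2qm).$$
For $m\le t$ the last term is at most $C(2q)^\beta m^\beta\Phi(t)$. Substitute in (i) and take $q$ small, depending only on $\beta$. This gives (ii). ∎

Applying (i) with the exponent $\beta/2$, and using (6), one also obtains
$$\ell(n)=o(n^\beta)\iff H(t)=o(t^\beta). \tag{8}$$

**COROLLARY 1.** *Let $\mathcal F$ be a class of sets and let $\beta>0$. For every array, $E\log M_n=O(n^\beta)$ if and only if $E\log J_n=O(n^\beta)$. The same holds with $o$ in place of $O$.*

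*Proof.* Both expectations are $O(n)$, so we may assume $\beta\le1$. By (4), $1+\ell(n)$ and $1+E\log M_n$ are of the same order.

Centering the indicators changes the pseudo-distances by at most $|p(A)-p(B)|$, and the $\gamma_1$ of this last pseudo-distance is bounded by an absolute constant. Hence, by (4), $1+H(n)$ is of the order of $1+E\log J_N$, where $N$ is Poisson with mean $n$. The function $k\mapsto E\log J_k$ is increasing and subadditive, so $N$ may be replaced by $n$. It remains to apply (6), Proposition 1(i) and (8). ∎

## 4. The converse inequality

**PROPOSITION 2.** *For every array and every $n$,*
$$\frac{a(n)}{16}\le a^\circ(n)\le C\sum_{m\le n}a(m),$$
*where the sum is over powers of two.*

*Proof.* The first inequality is the classical one. Let $\zeta$ be the $n$-th row of the array and let $\zeta^\circ$ be an ordinary sample of size $n$. Symmetrization, the argument of (5) and subadditivity in the sample size give
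$$E\|Z_n\|\le2Eb(\zeta)\le4Eb(\Pi_np)\le8Eb(\zeta^\circ)\le16E\|Z_n^\circ\|.$$

For the second inequality, put
$$a^*(m)=\max_{m'\le m}(m'/m)^{1/4}a(m').$$
Bounding the maximum by a sum shows that $\sum_{m\le n}a^*(m)\le C\sum_{m\le n}a(m)$. Proposition 1(ii) with $\beta=1/4$ gives
$$\sum_{i\ge0}H(2^{-i}m)\le C\sqrt m\,a^*(m). \tag{9}$$
Let $y_{j,m}\in\mathbb V$ be the mean of $p_{j,m}$. The variation between these means is represented by the Gaussian vector
$$B_m=m^{-1/2}\sum_{j\le m}g_jy_{j,m}.$$
Note that $B_1=0$.

Apply Lemma 2 to the $m$-th row $\zeta$ of the array. Writing $\zeta_{j,m}=(\zeta_{j,m}-y_{j,m})+y_{j,m}$, one has
$$Eb(\zeta)\le2E\|Z_m\|+C\sqrt m\,E\|B_m\|.$$
If $m\le n<2m$, then $E\|Z_n^\circ\|\le4D_p(n)\le8D_p(m)$ by symmetrization and (5). With (9) this yields
$$a^\circ(n)\le Ca^*(m)+CE\|B_m\|. \tag{10}$$
Apply Lemma 2 next to the row $U_m$. By (6) and (9),
$$D_{\nu_m}(m)\le C\sqrt m\,a^*(m). \tag{11}$$

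It remains to compare $B_{2m}$ with $B_m$, although the two rows may be unrelated. Let $h_i=dp_{i,m}/dp$, so that $\sum_ih_i=m$ almost everywhere. Independently for each $j\le2m$, carry out the following three steps:

- draw $\xi_j$ from $p_{j,2m}$;
- draw an index $I_j$ with $\Pr\{I_j=i\mid\xi_j\}=h_i(\xi_j)/m$;
- draw $\xi_j'$ from $p_{I_j,m}$.

Since the $p_{j,2m}$ have average $p$, the average distribution of the pairs $(\xi_j,\xi_j')$ is $m^{-1}\sum_ip_{i,m}\otimes p_{i,m}$. Thus the vectors $V_j=\xi_j-\xi_j'$ are independent and have average distribution $\nu_m$.

Put $\pi_{ji}=\Pr\{I_j=i\}$. Then $\sum_i\pi_{ji}=1$, $\sum_j\pi_{ji}=2$, and
$$\sum_jg_jy_{j,2m}=\sum_i\Big(\sum_jg_j\pi_{ji}\Big)y_{i,m}+\sum_jg_jEV_j. \tag{12}$$
For real numbers $c_i$, convexity gives $\sum_j(\sum_i\pi_{ji}c_i)^2\le2\sum_ic_i^2$. Hence the Gaussian vector $(\sum_jg_j\pi_{ji})_i$ has covariance at most twice the identity. The first term on the right of (12) therefore has expected norm at most $\sqrt{2m}\,E\|B_m\|$.

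For the second term, Jensen's inequality and (5) give
$$E\Big\|\sum_jg_jEV_j\Big\|\le E\Big\|\sum_jg_jV_j\Big\|\le CEe(V)\le CD_{\nu_m}(m).$$
Divide by $\sqrt{2m}$ and use (11). This yields
$$E\|B_{2m}\|\le E\|B_m\|+Ca^*(m).$$
The coefficient of $E\|B_m\|$ is one, so the inequality can be iterated without loss. With (10) we obtain, for every $m_0\le n$,
$$a^\circ(n)\le CE\|B_{m_0}\|+C\sum_{m_0\le m\le n}a^*(m). \tag{13}$$
Taking $m_0=1$ completes the proof. ∎

Taking for $\mathcal F$ a countable norming set of linear functionals, one sees that the proposition applies to integrable random vectors in any separable Banach space.

**COROLLARY 2.** *Consider any array.*

(i) *For $\alpha>0$, one has $a(n)=O(n^\alpha)$ if and only if $a^\circ(n)=O(n^\alpha)$. The same holds with $o$.*

(ii) *If $a(n)$ is bounded, then $a^\circ(n)=O(\log n)$.*

(iii) *If $\sum_ka(2^k)<\infty$, then $\mathcal F$ is a $p$-Donsker class.*

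*Proof.* Only (iii) needs an argument. The sequence $a^\circ(n)$ is bounded, so every $f$ has finite variance. By the finite dimensional central limit theorem, the Gaussian process with the covariance of $X_n^\circ$ has bounded paths. By Sudakov's inequality, $\mathcal F$ is totally bounded in $L_2(p)$.

Apply (13) to the class $\mathcal F_\delta=\{f-g;\ f,g\in\mathcal F,\ p(f-g)^2\le\delta^2\}$. Passing to this class at most doubles $a^*$. On it, the Schwarz inequality gives $E\|B_{m_0}\|\le\delta\sqrt{m_0}$. Thus
$$\limsup_nE\|X_n^\circ\|_{\mathcal F_\delta}\le C\delta\sqrt{m_0}+C\sum_{m\ge m_0}a^*(m).$$
Let $\delta\to0$ and then $m_0\to\infty$. This gives asymptotic equicontinuity. ∎

**REMARK.** Let $p$ have a first moment on a separable metric space. Take for $\mathcal F$ a countable class of 1-Lipschitz functions which determines the Wasserstein distance of order one. Suppose that $p$ can be transported at cost $c_m$ to $m$ points of equal mass. Let $p_{j,m}$ be the normalized part of $p$ sent to the $j$-th point. Then $a(m)\le2\sqrt m\,c_m$, and Proposition 2 bounds the expected Wasserstein distance of the ordinary empirical measure by $C\sum_{m\le n}\sqrt{m/n}\,c_m$. This is the bound of [6], where $C=5$.

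## 5. A limit theorem

We need an upper bound in which the Gaussian term is not random. The next lemma belongs with the random entropy bounds of [1] and [7]. Its proof uses a double sample as in [1], and it truncates the links of the chain in the spirit of bracketing arguments [13].

**LEMMA 3.** *Let $u_1,\dots,u_n$ be independent square integrable vectors in $\mathbb V$, and let $d^2(f,g)=E\Delta_u^2(f,g)$. Then*
$$Eb(u)\le C\gamma_2(d)+CE\lambda(u).$$

*Proof.* Take two independent copies $u^0,u^1$ of the row and independent fair variables $\theta_j\in\{0,1\}$. Put $v_j=u_j^{\theta_j}$ and $w_j=u_j^{1-\theta_j}$. Then $v$ and $w$ are independent copies of $u$. For $z=(z_j^0,z_j^1)_j\in\mathbb R^{2n}$, let
$$S(z)=\sum_j\sigma_jz_j^{\theta_j},\qquad N^2(z)=\sum_j(z_j^{1-\theta_j})^2.$$
For fixed $z\ne0$ and $s>0$, the inequalities of Hoeffding and Chernoff give
$$\Pr\{|S(z)|>\sqrt{2s}\,\|z\|_2\}\le2\exp(-s),$$
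$$\Pr\{N(z)\le\|z\|_2/2\}\le\exp\{-\|z\|_2^2/(16\|z\|_\infty^2)\}.$$
Distinguish according to whether $\|z\|_2$ exceeds $4\sqrt s\,\|z\|_\infty$. In both cases, with probability at least $1-3\exp(-s)$,
$$|S(z)|\le6[\sqrt s\,N(z)+s\|z\|_\infty]. \tag{14}$$

Choose nonrandom partitions $A_k$ which achieve $\gamma_2(d)$. Let $\alpha_kf$ be a fixed element of the cell $A_k(f)$, depending only on the cell, with $\alpha_0f=0$.

Condition on $(u^0,u^1)$ and write $\hat f=(u_j^0(f),u_j^1(f))_j$. Choose partitions $A_k'$ which achieve $\Lambda=\lambda(u^0\cup u^1)$. Let $Q_k(f)$ be the smallest coordinate box containing all the $\hat g$, $g\in A'_k(f)$. Let $P_kf$ be the coordinatewise projection of $\widehat{\alpha_kf}$ on $Q_k(f)$.

Then $P_0f=0$, and $P_kf=\hat f$ for large $k$. Since $\hat f\in Q_k(f)\subset Q_{k-1}(f)$, one has
$$|\hat f-P_kf|\le|\hat f-\widehat{\alpha_kf}|\ \text{ in each coordinate},\qquad\|P_kf-P_{k-1}f\|_\infty\le\operatorname{diam}A'_{k-1}(f). \tag{15}$$

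For $k\ge1$, the links $z=P_kf-P_{k-1}f$ take at most $4^{2^k}$ values. Let $\Theta$ be the smallest number such that
$$|S(z)|\le\Theta\,[2^{k/2}N(z)+2^k\|z\|_\infty]$$
for all links of all levels $k$. Applying (14) with $s=t2^k$ gives, for $t\ge3$,
$$\Pr\{\Theta>6t\mid u^0,u^1\}\le3\sum_{k\ge1}[4\exp(-t)]^{2^k}.$$
Hence $E[\Theta^2\mid u^0,u^1]\le C$.

Let $f^*$ be a function of $(v,\sigma)$ which maximizes $|\sum_j\sigma_jv_j(f)|$. Summing along the chain and using (15),
$$\Big\|\sum_j\sigma_jv_j\Big\|\le C\Theta(\Lambda+\Gamma),\qquad\Gamma=\sum_{k\ge0}2^{k/2}\Delta_w(f^*,\alpha_kf^*).$$
One has $E\Theta\Lambda\le CE\Lambda\le CE\lambda(u)$. Since $w$ is independent of $f^*$, Minkowski's inequality, applied conditionally on $f^*$, gives $E\Gamma^2\le\gamma_2^2(d)$. The Schwarz inequality finishes the proof. ∎

Let $G$ be the centered Gaussian process with the covariance of $X_n^\circ$. The class $\mathcal F$ is *pregaussian* if it consists of square integrable functions and $G$ has a tight version in $\ell^\infty(\mathcal F)$. Then $\mathcal F$ is totally bounded in $L_2(p)$. Also, for every $\varepsilon>0$ there is a map $\tau$ with finitely many values such that $E\|G-G\circ\tau\|\le\varepsilon$. The entropy assumption (A1) of [1] implies that the class is pregaussian.

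**PROPOSITION 3.** *Let $\mathcal F$ be pregaussian. The following statements are equivalent.*

(i) *For some array, $X_n$ admits finite dimensional approximations.*

(ii) *For every array, $X_n$ admits finite dimensional approximations.*

(iii) *$\mathcal F$ is a $p$-Donsker class.*

*If $\mathcal F$ is a class of sets, then, for any given array, they are also equivalent to*

(iv) *$n^{-1/2}\log M_n$ tends to zero in probability.*

*Proof.* We compare each statement with the condition
$$H(t)=o(\sqrt t). \tag{16}$$
The maps $\tau$ may be assumed to fix 0. We work on finite subclasses which contain their ranges.

Assume (i). Since $a(n)\le E\|X_n-X_n\circ\tau_n\|+r\sup_f(pf^2)^{1/2}$, the sequence $a(n)$ is bounded. By Proposition 1(ii) there is a finite $h$ such that $H(t)\le h\sqrt t$ for all $t$.

Take $\varepsilon$, $r$, $\tau_n$ as in the definition, and put $R_n=U_n-U_n\circ\tau_n$. Then
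$$\lambda(U_n)\le3\lambda(R_n)+3\lambda(U_n\circ\tau_n).$$
By (4),
$$E\lambda(U_n\circ\tau_n)\le Cr\log(2r)\sup_fE\max_j|f(\zeta_{j,n})|.$$
This is $o(\sqrt n)$. Indeed, for every $\delta>0$,
$$E\max_jf^2(\zeta_{j,n})\le\delta^2n+n\int_{|f|>\delta\sqrt n}f^2dp,$$
and the functions $f^2$ are uniformly integrable by total boundedness.

By (T2), Lemma 1(ii), (3), (5) and (6), for $q\le1/2$ one has
$$E\lambda(R_n)\le C\log(3/q)\sqrt n\,E\|X_n-X_n\circ\tau_n\|+CH(2qn).$$
It follows that
$$\limsup_n\ell(n)/\sqrt n\le C\varepsilon\log(3/q)+Ch\sqrt q.$$
Let $\varepsilon\to0$ and then $q\to0$. By (8), condition (16) holds.

Assume now (16), and consider any array. Take $\tau$ with finitely many values and $E\|G-G\circ\tau\|\le\varepsilon$. Apply Lemma 3 to $U_n-U_n\circ\tau$. For every square integrable $\varphi$,
$$\sum_jEU_{j,n}^2(\varphi)\le2n\operatorname{Var}_p\varphi.$$
By (T1) the $\gamma_2$ term is therefore at most $C\varepsilon\sqrt n$. By (3) and (6) the other term is at most $CH(n)$. Thus
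$$\limsup_nE\|X_n-X_n\circ\tau\|\le C\varepsilon. \tag{17}$$
This proves (ii). Since $\tau$ does not depend on $n$, the finite dimensional central limit theorem also gives (iii).

Statement (ii) obviously implies (i). So does (iii), because a Donsker class is asymptotically equicontinuous in the mean [12, Section 2.3].

For sets, (4) and (8) show that (16) is equivalent to $E\log M_n=o(\sqrt n)$. It remains to deduce this from (iv). The logarithm of the number of patterns is an increasing, subadditive function of the set of pairs $(\zeta_{j,n},\eta_{j,n})$ used. For a single pair it is at most $\log3$. Stopping at the first $j$ for which it exceeds $x$ on the first $j$ pairs, one obtains
$$\Pr\{\log M_n>x+y+\log3\}\le\Pr\{\log M_n>x\}\Pr\{\log M_n>y\}.$$
Hence $E\log M_n\le2(\mu_n+\log3)$, where $\mu_n$ is a median of $\log M_n$. Under (iv) one has $\mu_n=o(\sqrt n)$. ∎

For the central limit theorem in the form considered in [1], the pregaussian assumption can be removed. Let $W_n$ be the centered Gaussian process with the covariance of $X_n$.

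**COROLLARY 3.** *Let $\mathcal F$ be uniformly bounded, and consider any array. Then $\mathcal F$ is a $p$-Donsker class if and only if the $W_n$ have tight versions in $\ell^\infty(\mathcal F)$ and the bounded Lipschitz distance between $X_n$ and $W_n$ tends to zero.*

*Proof.* Define $B_n$ as in Section 4, for every $n$. Then $G$ is distributed as the sum of independent copies of $W_n$ and $B_n$. The process $B_n$ is bounded and finite dimensional, and
$$E\|W_n-W_n\circ\tau\|\le E\|G-G\circ\tau\|$$
for every $\tau$. Thus $W_n$ has a tight version if and only if $\mathcal F$ is pregaussian.

If $\mathcal F$ is a Donsker class, then (17) and Lindeberg's theorem for $X_n\circ\tau$ show that the distance tends to zero. Conversely, suppose that the $W_n$ are tight and that the distance tends to zero. The function $x\mapsto\min(1,\|x-x\circ\tau\|)$ is bounded and Lipschitz. Hence $X_n$ admits finite dimensional approximations in probability, and therefore in the mean. Proposition 3 applies. ∎

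## 6. Examples and complements

**The inequality (1) cannot be improved.** Let $p$ be any distribution on the positive integers with masses $\omega_i\le1/2$, and let $\mathcal F$ be the class of finite sets. If $n_i$ observations fall at $i$, then $\|Z_n\|=\frac12\sum_i|n_i-n\omega_i|$. For an ordinary sample, the mean deviation of the binomial distribution gives
$$a^\circ(n)\asymp\sum_i\min(\sqrt n\,\omega_i,\sqrt{\omega_i}).$$
Let $p_{j,n}$ be the image of the uniform distribution on $((j-1)/n,j/n)$ by the quantile function of $p$. Then $|n_i-n\omega_i|\le2$ and $E|n_i-n\omega_i|\le2n\omega_i$. Therefore
$$a(n)\le\sum_i\min(\sqrt n\,\omega_i,n^{-1/2}).$$
Summing geometric series gives $\sum_{m\le n}a(m)\le Ca^\circ(n)$. The two sides of (1) are thus of the same order, for every such $p$ and every $n$.

If $\omega_i\asymp i^{-2}$, then $a(n)$ is bounded and $a^\circ(n)\asymp\log n$. So Corollary 2(ii) is sharp.

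If $\omega_i\asymp(i\log i)^{-2}$ for large $i$, then $a(n)=O(1/\log n)$, while $a^\circ(n)\asymp\log\log n$. So the pregaussian assumption cannot be omitted from Proposition 3.

**The class must be fixed.** Let $p$ be uniform on $[0,1]$ and let $p_{j,n}$ be uniform on the $j$-th of $n$ equal intervals. Let $\mathcal F_n$ consist of the unions of $v_n=\lfloor\sqrt n(\log n)^{-3/4}\rfloor$ of these intervals. On $\mathcal F_n$ the process $X_n$ vanishes, and
$$E\|G\|\le Cv_n\sqrt{(\log n)/n}\to0.$$
For an ordinary sample, there is a $c>0$ such that, with probability tending to one, at least $v_n$ intervals contain $c\log n/\log\log n$ points or more. Hence the supremum of $X_n^\circ$ over $\mathcal F_n$ tends to infinity. This is an instance of the obstruction in [5].

**Independence is needed.** On the circle $\mathbb R/\mathbb Z$, consider the finite unions $A$ of half-open dyadic intervals such that $A+1/2$ is the complement of $A$. For even $n$ and any $x$, the points $x+j/n$ give every such set its exact measure $1/2$. An ordinary sample is almost surely contained in one of these sets. Thus (1) fails for randomly shifted grids. It also cannot be deduced from a lower bound valid for arbitrary point sets.

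**The averages may vary within bounds.** Propositions 1 and 3 remain true if the averages $\bar p_n$ of the rows only satisfy $\kappa^{-1}p\le\bar p_n\le\kappa p$ for a fixed $\kappa$. The constants then depend on $\kappa$. Indeed, one has $H(t/\kappa)\le H_{\bar p_n}(t)\le H(\kappa t)$. In (7) the left side becomes $H(Lm/\kappa)$, and the arguments of $H$ on the right are multiplied by $\kappa$. One takes $L$ with $19(2\kappa^2/L)^\beta\le1/2$ and uses $\int\|x\|dp\le\kappa^2\ell(1)$. In the other estimates, the arguments of $H$ and the second moments are multiplied by at most $\kappa$. The comparison of $B_{2m}$ with $B_m$ does use equality of the averages, and we do not know whether (1) extends in this way.
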